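\documentclass{amsart}
\usepackage{amsmath,amssymb,bm,enumerate}
\usepackage{hyperref}

\newcommand{\HH}{\mathcal H}
\newcommand{\DD}{\mathcal D}
\newcommand{\NN}{\mathcal N}
\newcommand{\MM}{\mathcal M}
\newcommand{\EE}{\mathbb E}
\newcommand{\la}{\lambda}
\newcommand{\fp}{\hat f}
\newcommand{\fb}{\bar f}
\newcommand{\fz}{f_{\mathbf z,\la}}
\newcommand{\Ez}{\mathcal E_{\mathbf z,\la}}
\newcommand{\sx}{S_{\mathbf x}}
\newcommand{\tx}{T_{\mathbf x}}
\newcommand{\tp}{T_\nu}
\newcommand{\eps}{\bm{\varepsilon}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\tr}{\operatorname{tr}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\allowdisplaybreaks

\begin{document}
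\title[Exact rates in Hilbert scales]{Exact Rates for Conditionally Stable Statistical Inverse Problems in Hilbert Scales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider Tikhonov regularization in Hilbert scales for a nonlinear inverse problem with random design. The forward operator is Lipschitz continuous into a reproducing kernel Hilbert space and obeys a H\"older conditional stability estimate. We prove an error bound in which a smaller quantity takes the place of the usual effective dimension. Under polynomial decay of the effective dimension, this gives a strictly larger convergence exponent than the known one, for the same scheme and under the same hypotheses, in both the regular and the oversmoothing case. The exponent increases further when the spectrum of the penalty operator is sparse enough. Two lower bounds show that the analysis is exact. The first determines the minimax rate. The second determines the worst-case rate of the Tikhonov scheme, even with an oracle choice of its parameter.
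\end{abstract}
\maketitle

\section{Introduction}
Let $A:\DD(A)\subset\HH\to\HH'$ be a nonlinear operator between real separable Hilbert spaces, where $\HH'$ consists of functions from a Polish space $X$ to a real separable Hilbert space $Y$. We wish to solve
\[
A(\fp)=\hat g
\]
when $\hat g$ is accessible only through an i.i.d.\ sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ with
\[
y_i=\hat g(x_i)+\varepsilon_i .
\]

Smoothness is measured by an unbounded self-adjoint operator $L$ on $\HH$ with $L\ge\ell_L I$, $\ell_L>0$. Given an initial guess $\fb\in\DD(L)$ and a parameter $\la>0$, Tikhonov regularization minimizes
\begin{equation}\label{eq:tik}
\Ez(f)=\frac1m\sum_{i=1}^m\norm{A(f)(x_i)-y_i}_Y^2+\la\norm{L(f-\fb)}_\HH^2 .
\end{equation}
The norms $\norm f_{\HH_\theta}=\norm{L^\theta f}_\HH$ of the Hilbert scale generated by $L$ satisfy
\begin{equation}\label{eq:interp}
\norm f_{\HH_{\omega\theta+(1-\omega)\theta'}}\le\norm f_{\HH_\theta}^{\omega}\norm f_{\HH_{\theta'}}^{1-\omega},\qquad 0\le\omega\le1 .
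\end{equation}

Regularization under conditional stability estimates was analysed by Cheng and Yamamoto~\cite{CY} and, in Hilbert scales, by Egger and Hofmann~\cite{EH}. Werner and Hofmann~\cite{WH} treated white noise under an additional interpolation inequality for $A$. Our starting point is the random design result of Abhishake~\cite[Theorem~3.2]{Ab}; see also the survey~\cite{AHM}. Suppose that stability holds in $\HH_{-p}$ with H\"older exponent $s$, that $\fp-\fb\in\HH_r$ with $r\le2+p$, and that the effective dimension is $\NN(\la)=O(\la^{-b})$. The reconstruction error obtained in \cite[Corollary~4.3]{Ab} is then of order $m^{-\gamma_0}$, where
\begin{equation}\label{eq:g0}
\gamma_0=\frac{r}{2(r+a_r)+2b(a_r+1)},\qquad a_\theta:=\frac{p+\theta}{s}-\theta .
\end{equation}
For $s=1$ the same exponent appears in \cite{Ra}, for differentiable operators under a link condition.

Sharp results are known under other hypotheses. For linear operators we refer to \cite{BM,RM}. In \cite{RM} the effective dimension is that of the covariance operator associated with $AL^{-1}$, which has no direct analogue for nondifferentiable $A$. Differentiable operators with source conditions tied to the covariance operator are treated in \cite{RBM,AMH}, and $\ell^1$ penalties in \cite{RBHR}. Nickl, van de Geer and Wang~\cite{NGW} and Siebel~\cite{Si} derive prediction rates for penalized least squares from metric entropy and transfer them to $\fp$ by stability estimates. Their gain from the smoothing of $A$ rests on a Lipschitz bound in a Sobolev norm of negative order, which is not among the hypotheses here.

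We determine the exact rates in the setting of \cite{Ab}. Suppose that $L$ has $O(t^d)$ eigenvalues below $t$. The value $d=\infty$ means that nothing is assumed, as in \cite{Ab}. Put $a=\min\{a_r,d/(2b)\}$ and
\begin{equation}\label{eq:g}
\gamma_1=\frac{r}{2(r+a_r)+2b\,\frac{a}{a+1}(a_r+1)},\qquad
\gamma_*=\frac{r}{2(r+a_r)+2b\,\frac{a}{a+r}(a_r+r)} .
\end{equation}
Our contributions are the following.
\begin{itemize}
\item[-] We prove the error bounds of \cite[Theorem~3.2]{Ab} with a reduced effective dimension in place of $\NN(\la)$, and without the restriction $\NN(\la)\le m\la$ (Theorem~\ref{thm:main}).
\item[-] The scheme \eqref{eq:tik} converges at the rate $m^{-\gamma_1}$, and $\gamma_1>\gamma_0$ for all parameter values, including $d=\infty$ (Corollary~\ref{cor:tik}). No choice of $\la$ improves on $\gamma_1$ in the worst case (Theorem~\ref{thm:tiklow}).
\item[-] The minimax rate is $m^{-\gamma_*}$ for every $r>0$ (Corollary~\ref{cor:matched} and Theorem~\ref{thm:minimax}). For $d=\infty$ we have $\gamma_1=\gamma_*$.
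\item[-] We also obtain the minimax rate when stability holds between any two points of a ball (Proposition~\ref{prop:pair}). Even for $s=1$, nonlinear operators can be harder than all linear ones by a power of $m$.
\end{itemize}
For example, if $p=r=s=1$, $b=1/2$ and $d=\infty$, the rate improves from $m^{-1/6}$ to the optimal $m^{-1/5}$.

Section~\ref{sec:ass} lists the hypotheses and Section~\ref{sec:conv} contains the main error bound. Rates in terms of $m$ are derived in Section~\ref{sec:rates}, and their optimality is proved in Section~\ref{sec:low}. The probabilistic tools are collected in the Appendix.

\section{Notation and Assumptions}\label{sec:ass}
Let $\nu$ be the law of the inputs, and let $\norm\cdot_\nu$ be the norm of $L^2(X,\nu;Y)$. The letters $c,C$ denote positive constants which may change from line to line. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide such constants.

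\begin{assumption}[True solution and noise]\label{a:noise}
There are $\fp\in\DD(A)$ and $M,\Sigma>0$ such that $\varepsilon=y-A(\fp)(x)$ satisfies, almost surely,
\[
\EE[\varepsilon\mid x]=0,\qquad
\EE\Big[e^{\norm\varepsilon_Y/M}-\frac{\norm\varepsilon_Y}{M}-1\Bigm| x\Big]\le\frac{\Sigma^2}{2M^2}.
\]
\end{assumption}

\begin{assumption}[Kernel]\label{a:kernel}
The space $\HH'$ has a measurable reproducing kernel. Thus $g(x)=K_x^*g$ for operators $K_x:Y\to\HH'$, and we require $\kappa^2:=\sup_x\tr(K_x^*K_x)<\infty$.
\end{assumption}

The covariance operator $\tp=\EE[K_xK_x^*]$ is then of trace class, and $\inner{g,\tp g}_{\HH'}=\norm g_\nu^2$. The effective dimension is the decreasing function
\[
\NN(\mu)=\tr\big((\tp+\mu I)^{-1}\tp\big),\qquad\mu>0 .
\]
We equip $Y^m$ with the norm $\norm{\mathbf y}_m^2=\frac1m\sum_i\norm{y_i}_Y^2$ and write $\sx g=(g(x_i))_{i}$, $\tx=\sx^*\sx$ and $\eps=(\varepsilon_i)_i$.

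We also need a measure of the size of the Hilbert scale. Let $P_t$ be the spectral projection of $L$ for $[0,t)$, and let $n(t)$ be its rank. If $n(t)<\infty$, we put
\[
\MM(t)=\sum_{\ell_j<t}\log\frac{3t}{\ell_j}=n(t)\log3+\int_0^t n(v)\,\frac{dv}{v},
\]
where $\ell_j$ are the eigenvalues of $L$. Otherwise $\MM(t)=\infty$. Note that $\MM(\ell_L)=0$.

\begin{assumption}[Forward operator]\label{a:op}
There is a set $Q\subset\DD(A)$, containing $\fp$ and of diameter at most $D$ in $\HH$, with the following properties.
\begin{enumerate}[(i)]
\item $\norm{A(f)-A(f')}_{\HH'}\le\ell_A\norm{f-f'}_\HH$ for all $f,f'\in Q$.
\item For some $p\ge0$, $0<s\le1$ and $\alpha>0$,
\begin{equation}\label{eq:stab}
\norm{f-\fp}_{\HH_{-p}}\le\alpha\norm{A(f)-A(\fp)}_\nu^s\qquad\text{for all }f\in Q .
\end{equation}
\end{enumerate}
\end{assumption}

These hypotheses are taken from \cite[Assumptions~1--4]{Ab}. Exponents $s>1$ are formally allowed there, but they contradict (i) as soon as $Q$ contains a segment starting at $\fp$.

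Throughout, $\fz$ denotes any element of $Q\cap\DD(L)$ such that
\begin{equation}\label{eq:fz}
\Ez(\fz)\le\inf_{f\in Q\cap\DD(L)}\Ez(f)+\frac1m .
\end{equation}
This covers the minimizer over $\DD(A)\cap\DD(L)$ whenever it lies in $Q$, which is the hypothesis of \cite[Theorem~3.2]{Ab}. If $Q$ is known, one can minimize over $Q$ and no such hypothesis is needed. A measurable choice in \eqref{eq:fz} is obtained by searching a countable $\HH_1$-dense subset of $Q\cap\DD(L)$.

\section{Convergence analysis}\label{sec:conv}
For $f\in Q$ and $g\in\HH'$ we write
\[
g_f=A(f)-A(\fp),\qquad Z(g)=\inner{g,(\tp-\tx)g+2\sx^*\eps}_{\HH'} .
\]
Then $\norm{g_f}_{\HH'}\le\ell_AD$ and
\begin{equation}\label{eq:decomp}
\Ez(f)=\norm\eps_m^2+\norm{g_f}_\nu^2-Z(g_f)+\la\norm{L(f-\fb)}_\HH^2 .
\end{equation}
Bounds for $Z$ are given in Proposition~\ref{prop:Z}. As in \cite{Ab}, we compare $\fz$ with a smooth approximation of $\fp$.

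\begin{definition}[Reduced effective dimension]\label{def:N}
Let $1\le q\le2+p$ and $R,\la>0$. Let $f^R\in Q$ be a nonrandom element with $\norm{f^R-\fb}_{\HH_q}\le R$. We set
\begin{align*}
B&=\norm{A(f^R)-A(\fp)}_\nu+\Big(R^{p+1}\la^{\frac{p+q}{2}}\Big)^{\frac1{p+q-s(q-1)}},\\
\NN_*(\la)&=\min\Big\{\NN\Big(\la^{\frac p{p+1}}B^{\frac{2(1-s)}{p+1}}\Big),\ \inf_{t>0}\big[\NN(\la t^2)+\MM(t)\big]\Big\}.
\end{align*}
\end{definition}

The quantity $\NN(\la)$ enters the proof in \cite{Ab} through the estimate $\norm h_\HH\le\ell_L^{-1}\norm{Lh}_\HH$ for $h=\fz-f^R$. We avoid this estimate in two ways. First, stability makes $\norm h_\HH$ much smaller than $\norm{Lh}_\HH$, and this can be used inside the bound for the noise term. Second, $\fz$ can be compared with the nearest point of a finite net instead of $f^R$. These give the two entries of $\NN_*$. The size of the net comes from the usual volume bound for ellipsoids.

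\begin{lemma}\label{lem:cover}
If $n(t)<\infty$, then $\{h:\norm{Lh}_\HH\le1\}$ is covered by at most $e^{\MM(t)}$ closed balls of radius $\sqrt2/t$ in $\HH$.
\end{lemma}

\begin{proof}
For such $h$ we have $\norm{(I-P_t)h}_\HH\le1/t$. The element $P_th$ lies in the ellipsoid $U$ with semi-axes $1/\ell_j>1/t$. Take a maximal $1/t$-separated subset of $U$, which is a $1/t$-net. The open balls of radius $1/(2t)$ around its points are disjoint and lie in $\frac32U$. By comparing volumes, it has at most $\prod_{\ell_j<t}(3t/\ell_j)$ points.
\end{proof}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{a:noise}--\ref{a:op} hold, and let $f^R$, $B$ and $\NN_*$ be as in Definition~\ref{def:N}. For $m\ge1$, $\la>0$ and $0<\eta<1$, put
\[
\Delta=B+\sqrt{\frac{1+\NN_*(\la)}{m}}\,\log\frac4\eta .
\]
With probability at least $1-\eta$, every $\fz$ as in \eqref{eq:fz} satisfies
\begin{align*}
\norm{A(\fz)-A(\fp)}_\nu&\le C\Delta,\\
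\norm{L(\fz-f^R)}_\HH&\le C\la^{-\frac12}\Delta,\\
\norm{\fz-f^R}_\HH&\le C\la^{-\frac p{2(p+1)}}\Delta^{\frac{p+s}{p+1}} .
\end{align*}
The constant $C$ depends only on $p,q,s,\alpha,\ell_A,D,\kappa,M$ and $\Sigma$.
\end{theorem}

\begin{proof}
For $f\in Q\cap\DD(L)$ and $\tau\ge B$, let
\[
\delta(f)^2=\norm{g_f}_\nu^2+\la\norm{L(f-f^R)}_\HH^2,\qquad
F_\tau=\{f\in Q\cap\DD(L):\delta(f)\le\tau\}.
\]
Then $f^R\in F_\tau$. Let $f\in F_\tau$ and $h=f-f^R$. Applying \eqref{eq:stab} to $f$ and to $f^R$, we get
\begin{equation}\label{eq:two}
\norm h_{\HH_1}\le\la^{-1/2}\tau,\qquad\norm h_{\HH_{-p}}\le2\alpha\tau^s .
\end{equation}
Hence, by \eqref{eq:interp},
\begin{equation}\label{eq:zero}
\norm h_\HH\le C\la^{-\frac p{2(p+1)}}\tau^{\frac{p+s}{p+1}} .
\end{equation}
It is therefore enough to show that $\delta(\fz)\le\Lambda\Delta$ for a large constant $\Lambda\ge1$. The constants $C$ below do not depend on $\Lambda$.

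\emph{Step 1: nets.} We claim that there are $\mu>0$ and $H\ge0$ with $\NN(\mu)+H\le\NN_*(\la)+1$ and the following property. For every $\tau\ge B$, there is a nonrandom set $F'_\tau\subset F_\tau$ of at most $e^H$ points such that
\begin{equation}\label{eq:net}
\min_{f'\in F'_\tau}\sqrt\mu\,\norm{f-f'}_\HH\le C\tau\qquad\text{for all }f\in F_\tau .
\end{equation}
If the minimum defining $\NN_*$ is its first entry, take
\[
\mu=\la^{\frac p{p+1}}B^{\frac{2(1-s)}{p+1}},\qquad H=0,\qquad F'_\tau=\{f^R\}.
\]
Then \eqref{eq:net} follows from \eqref{eq:zero} and $B\le\tau$. Otherwise, choose $t$ which attains the infimum up to $1$, and take $\mu=\la t^2$ and $H=\MM(t)$. By \eqref{eq:two} and Lemma~\ref{lem:cover}, at most $e^H$ balls of radius $\sqrt2\,\tau/\sqrt\mu$ cover $F_\tau$. We form $F'_\tau$ by picking one point of $F_\tau$ from each ball that meets it.

\emph{Step 2: the random term.} We use peeling, as in \cite{vdG,NGW}. For $j\ge0$, let
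\[
\tau_j=2^j\Lambda\Delta,\qquad u_j=H+\log(2^{j+3}/\eta).
\]
Apply Proposition~\ref{prop:Z}(a) with the above $\mu$. Apply Proposition~\ref{prop:Z}(b) with $u=u_j$ to $g_{f'}$, for all $f'\in F'_{\tau_j}$ and all $j$. The probability that any of these bounds fails is at most
\[
\frac\eta2+\sum_{j\ge0}2e^{H-u_j}=\eta .
\]
From now on we assume that all of them hold.

The definition of $\Delta$ gives $m^{-1/2}\le\Delta$ and $u_j/m\le(j+3)\Delta^2\le3\tau_j^2/\Lambda^2$. Let $f\in F_{\tau_j}$, and let $f'\in F'_{\tau_j}$ be as in \eqref{eq:net}. Then $\norm{g_f-g_{f'}}_\nu\le2\tau_j$, and Lipschitz continuity gives $\sqrt\mu\norm{g_f-g_{f'}}_{\HH'}\le C\tau_j$. Therefore
\begin{equation}\label{eq:Zbound}
\begin{split}
|Z(g_f)|&\le|Z(g_f)-Z(g_{f'})|+|Z(g_{f'})|\\
&\le C\Delta\tau_j+C\Big(\tau_j\sqrt{\frac{u_j}m}+\frac{u_j}m\Big)\le\frac{C\tau_j^2}\Lambda .
\end{split}
\end{equation}

\emph{Step 3: the minimizing property.} Write $\delta=\delta(\fz)$ and $h=\fz-f^R$, and suppose that $\delta>\Lambda\Delta$. From \eqref{eq:fz} and \eqref{eq:decomp} we obtain
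\begin{equation}\label{eq:basic}
\delta^2\le B^2+\frac1m+|Z(g_{\fz})|+|Z(g_{f^R})|+2\la\,|\inner{Lh,L(f^R-\fb)}_\HH| .
\end{equation}
Choose $j\ge1$ with $\tau_{j-1}<\delta\le\tau_j$. Both $\fz$ and $f^R$ belong to $F_{\tau_j}$, and $\tau_j\le2\delta$. By \eqref{eq:Zbound}, the first four terms on the right of \eqref{eq:basic} sum to at most $C\delta^2/\Lambda$.

The last term is handled by interpolation, as in \cite{EH,WH,Ab}. We have $-p\le2-q\le1$. So \eqref{eq:interp} and \eqref{eq:two} with $\tau=\delta$ bound this term by
\[
2\la R\norm h_{\HH_{2-q}}
\le C\la R\,(\la^{-\frac12}\delta)^{\frac{p+2-q}{p+1}}\delta^{\frac{s(q-1)}{p+1}}
=CR\la^{\frac{p+q}{2(p+1)}}\delta^{2-\omega}
\le C\delta^2\Big(\frac B\delta\Big)^{\omega},
\]
where $\omega=\frac{p+q-s(q-1)}{p+1}\ge1$. This is also at most $C\delta^2/\Lambda$. Thus $\delta^2\le C\delta^2/\Lambda$, which is impossible for $\Lambda>C$.
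\end{proof}

The choice $t=\ell_L$ shows that $\NN_*(\la)\le\max\{1,\ell_L^{-2}\}\NN(\la)$. Moreover, $1\le\NN(\la)/\NN(1)$ for $\la\le1$. Taking for $f^R$ the minimizer of the distance function in \cite{Ab}, with the value $R=R(\la)$ used there, we recover all three bounds of \cite[Theorem~3.2]{Ab}.

\section{Explicit rates under source condition}\label{sec:rates}
From here on $p>0$. The numbers $a_\theta$, $\theta\ge0$, from \eqref{eq:g0} are positive and nondecreasing in $\theta$, and they satisfy $s(\theta+a_\theta)=p+\theta$.

\begin{assumption}[Source condition]\label{a:source}
For some $r,R^\dagger>0$ we have $\norm{\fp-\fb}_{\HH_r}\le R^\dagger$.
\end{assumption}

\begin{assumption}[Polynomial spectral bounds]\label{a:spec}
For some $0<b\le1$ and $0<d\le\infty$, we have $\NN(\mu)\le C_b\mu^{-b}$ and $n(t)\le C_dt^d$ for all $\mu,t>0$. The second condition is void if $d=\infty$.
\end{assumption}

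Recall that $a=\min\{a_r,d/(2b)\}$. The next hypothesis is used only for $r<1$.

\begin{assumption}[Oversmoothing case]\label{a:over}
There is $\beta>0$ with $\norm{A(f)-A(\fp)}_\nu^s\le\beta\norm{f-\fp}_{\HH_{-p}}$ on $Q$. Moreover, for some $q\in[1,2+p]$ and all $t\ge t_0$, there is $f_t\in Q$ with
\[
\norm{f_t-\fb}_{\HH_q}\le C_0t^{q-r},\qquad\norm{f_t-\fp}_\HH\le C_0t^{-r},\qquad\norm{f_t-\fp}_{\HH_{-p}}\le C_0t^{-r-p}.
\]
\end{assumption}

The first part is \cite[Assumption~6]{Ab}. The second part records the properties of the approximations used in \cite[Section~4]{Ab}, which are assumed there to lie in $Q$. If $Q$ is a neighbourhood of $\fp$ in $\HH$, it holds with $f_t=\fb+P_t(\fp-\fb)$.

\begin{corollary}\label{cor:tik}
Let Assumptions~\ref{a:noise}--\ref{a:spec} hold with $0<r\le2+p$, and let Assumption~\ref{a:over} hold if $r<1$. Put $t=m^{\gamma_1/r}$ and $\la=t^{-2(a_r+1)}$. For all large $m$ and all $0<\eta<1$, with probability at least $1-\eta$,
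\[
\norm{\fz-\fp}_\HH\le Cm^{-\gamma_1}\log\frac4\eta,\qquad
\norm{A(\fz)-A(\fp)}_\nu\le Cm^{-\gamma_1\frac{r+a_r}{r}}\log\frac4\eta .
\]
Here $C$ depends only on the constants in the assumptions.
\end{corollary}

\begin{proof}
If $r\ge1$, take $q=r$, $f^R=\fp$ and $R=R^\dagger$. If $r<1$, take $f^R=f_t$ and $R=C_0t^{q-r}$. In both cases $R\asymp t^{q-r}$ and $\norm{g_{f^R}}_\nu\lesssim t^{-(r+a_r)}$. The relation $s(r+a_r)=p+r$ yields
\begin{align*}
(a_r+1)(p+q)-(q-r)(p+1)&=(r+a_r)\big(p+q-s(q-1)\big),\\
p(a_r+1)+(1-s)(r+a_r)&=(p+1)a_r .
\end{align*}
The first identity gives $B\asymp t^{-(r+a_r)}$. By the second, the first entry of $\NN_*$ is $\NN(\mu)$ with $\mu\asymp t^{-2a_r}$.

Let $v=t^{(a_r+1)/(a+1)}$. We claim that $\NN_*(\la)\lesssim v^{2ab}$. If $a=a_r$, then $v=t$ and the first entry suffices. Otherwise $d=2ab$. Since $\la v^2=v^{-2a}$, we then have $\NN(\la v^2)+\MM(v)\lesssim v^{2ab}$.

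By \eqref{eq:g}, $m=v^{2ab}t^{2(r+a_r)}$. Hence $\Delta\lesssim t^{-(r+a_r)}\log(4/\eta)$, and Theorem~\ref{thm:main} gives the prediction bound. It also gives $\norm{\fz-f^R}_\HH\lesssim t^{-r}\log(4/\eta)$, because
\[
p(a_r+1)-(p+s)(r+a_r)=-(p+1)r .
\]
Finally, $\norm{f^R-\fp}_\HH\lesssim t^{-r}$.
\end{proof}

Compared with \eqref{eq:g0}, the number $b$ has been replaced by $ba/(a+1)$. The removal of the condition $\NN(\la)\le m\la$ also matters. If $\NN(\la)\asymp\la^{-b}$, the parameter of \cite[Corollary~4.3]{Ab} gives $\NN(\la)/(m\la)\asymp\la^{(r-1)/(a_r+1)}$, which is unbounded for every $r<1$.

If the order of the penalty is matched to $r$, neither Assumption~\ref{a:over} nor the bound $r\le2+p$ is needed.

\begin{corollary}\label{cor:matched}
Let Assumptions~\ref{a:noise}--\ref{a:spec} hold with any $r>0$. Define $\fz$ by \eqref{eq:fz} with the penalty $\la\norm{f-\fb}_{\HH_r}^2$ on $Q\cap(\fb+\HH_r)$, where $\la=m^{-(r+a)/(r+a+ab)}$. With probability at least $1-\eta$,
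\[
\norm{\fz-\fp}_\HH\le Cm^{-\gamma_*}\log\frac4\eta,\qquad
\norm{A(\fz)-A(\fp)}_\nu\le C\sqrt\la\,\log\frac4\eta .
\]
\end{corollary}

\begin{proof}
Translate so that $\fb=0$, and apply Corollary~\ref{cor:tik} to $L^r$. The parameters $(p,r,d,a_r,a)$ become $(p/r,1,d/r,a_r/r,a/r)$, and $\gamma_1$ becomes $\gamma_*$. For smoothness $1$, the proof of Corollary~\ref{cor:tik} is valid for every $m$.
\end{proof}

Stability estimates are often proved for all pairs of points in a ball. In that case a finite $d$ is automatic. This is a variant of the principle that smoothing limits stability~\cite{KRS}. We prove it with the Borsuk--Ulam argument known from nonlinear widths~\cite{DHM}.

\begin{proposition}\label{prop:pair}
Let Assumption~\ref{a:kernel} hold and let $\theta\ge0$. Suppose that $A$ is $\ell_A$-Lipschitz from $\HH$ to $\HH'$ on a ball $U=\{f:\norm{f-f_0}_{\HH_\theta}\le\rho\}\subset\DD(A)$ with $\rho>0$, and that
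\begin{equation}\label{eq:pair}
\norm{f-f'}_{\HH_{-p}}\le\alpha\norm{A(f)-A(f')}_\nu^s\qquad\text{for all }f,f'\in U .
\end{equation}
Then $n(t)\le2\NN(ct^{-2a_\theta})$ for all $t>0$. In particular, $\NN(\mu)\lesssim\mu^{-b}$ implies Assumption~\ref{a:spec} with $d=2ba_\theta$.
\end{proposition}

\begin{proof}
Let $\mu=ct^{-2a_\theta}$, and let $\Pi$ be the spectral projection of $\tp$ for $(\mu,\infty)$. Its rank $k$ is at most $2\NN(\mu)$. Suppose that $n(t)>k$, and take the $\HH$-sphere of radius $\rho t^{-\theta}$ in a $(k+1)$-dimensional subspace of the range of $P_t$. For $h$ on this sphere, $f_0\pm h\in U$. The map
\[
h\mapsto\Pi[A(f_0+h)-A(f_0-h)]
\]
is odd and continuous, so it has a zero by the Borsuk--Ulam theorem. Since $\norm g_\nu\le\sqrt\mu\norm g_{\HH'}$ whenever $\Pi g=0$, at this zero we have
\[
2\rho t^{-\theta-p}\le\norm{2h}_{\HH_{-p}}\le\alpha\big(2\ell_A\rho\sqrt\mu\,t^{-\theta}\big)^s=\alpha(2\ell_A\rho\sqrt c)^s\,t^{-\theta-p}.
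\]
This is false for small $c$.
\end{proof}

Both exponents in \eqref{eq:g} decrease strictly in $a$, and $a_\theta<a_r$ when $s<1$ and $\theta<r$. In that case \eqref{eq:pair} improves the rates once more, with no hypothesis on the spectrum of $L$.

\section{Optimality of the rates}\label{sec:low}
In this section $Y=\mathbb R$, the noise is standard normal and independent of $x$, $\fb=0$ and $R^\dagger=1$. We fix $p,r>0$, $0<s\le1$, $0<b<1$ and $0<d<\infty$. The case $d=\infty$ is covered by any $d\ge2ba_r$.

Take any kernel and design which satisfy Assumption~\ref{a:kernel} and for which $\tp$ has eigenvalues $\sigma_j\asymp j^{-1/b}$. Periodic Sobolev kernels with uniform design are examples. Let $\psi_j$ be corresponding orthonormal eigenvectors in $\HH'$. They are orthogonal in $L^2(\nu)$, with $\norm{\psi_j}_\nu^2=\sigma_j$. Take any $L$ with an orthonormal eigenbasis and eigenvalues $\ell_j\asymp j^{1/d}$. Then Assumption~\ref{a:spec} holds.

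Let $e_j$ be the eigenvector of $L$ with index $\lceil j^{d/(2ab)}\rceil$. These indices are distinct because $2ab\le d$, and the eigenvalue of $e_j$ is of order $j^{1/(2ab)}$. Let $\HH^\circ$ be the closed span of the $e_j$. It equals $\HH$ if $d\le2ba_r$. Define a linear contraction $J:\HH\to\HH'$ by $Je_j=\psi_{2j}$ and $J=0$ on $(\HH^\circ)^\perp$. Then
\begin{equation}\label{eq:J}
\norm{Jh}_\nu\asymp\norm h_{\HH_{-a}}\qquad\text{for }h\in\HH^\circ .
\end{equation}

The first lower bound concerns all estimators. We construct an operator for which the sign of one low-frequency coefficient of $\fp$ can be found only by decoding a large block of high-frequency coefficients.

\begin{theorem}\label{thm:minimax}
Let $\Omega=\{f\in\HH^\circ:\norm f_{\HH_r}\le1\}$. There is a Lipschitz and weak-to-weak sequentially continuous operator $A:\HH\to\HH'$, independent of $m$, with the following properties.
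\begin{enumerate}[(i)]
\item For every bounded $Q\subset\HH$, the estimate \eqref{eq:stab} holds for all $\fp\in\Omega$ with a common constant $\alpha$.
\item If $0\le\theta\le r$ and $d\le2ba_\theta$, then \eqref{eq:pair} holds on every ball $U$ of $\HH_\theta$, with $\alpha$ depending on $U$.
\item For all large $m$ and every estimator $\tilde f$, which may depend on $A$ and $\nu$,
\[
\sup_{\fp\in\Omega}\mathbb P_{\fp}\big\{\norm{\tilde f-\fp}_\HH\ge cm^{-\gamma_*}\big\}\ge\frac14 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: construction.} For $k\ge1$ put
\[
v_k=2^{k/(2ab)},\qquad\delta_k=v_k^{-(r+a)},\qquad t_k=\delta_k^{-1/(r+a_r)}\le v_k .
\]
Let $V_k=\operatorname{span}\{e_{2j}:2^k\le j<2^{k+1}\}$, with orthogonal projection $\Pi_k$. Let $\phi_k=e_{j_k}$, where $j_k=2(\lceil t_k^{2ab}\rceil+k)+1$. The spaces $V_k$ and the vectors $\phi_k$ are mutually orthogonal. The eigenvalues of $L$ on $V_k$ are of order $v_k$. Since $t_k$ grows geometrically, the eigenvalue of $\phi_k$ is of order $t_k$.

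Let $\rho_k=c_0v_k^{-r}$, with a small constant $c_0$. In the ball of radius $2\rho_k$ of $V_k$, take a maximal $\rho_k$-separated set containing $0$, and let $W_k$ consist of its nonzero points. By comparing volumes, $|W_k|\ge2^{2^k}-1$. To each $w\in W_k$ we attach a sign $\omega_w\in\{-1,1\}$, to be chosen in Step~3. Define
\begin{align*}
\chi_k(f)&=\sum_{w\in W_k}\omega_w\big(1-2\rho_k^{-1}\norm{\Pi_kf-w}_\HH\big)_+,\\
\zeta_k(f)&=\max\big\{-1,\min\{1,c_0^{-1}t_k^r\inner{f,\phi_k}_\HH\}\big\}.
\end{align*}
At every point at most one summand of $\chi_k$ is nonzero. So $|\chi_k|\le1$, and $\chi_k$ is a $4/\rho_k$-Lipschitz function of $\Pi_kf$. Put
\begin{align*}
\Phi(f)&=f-\sum_kc_0t_k^{-r}\zeta_k(f)\phi_k,\\
A_0(f)&=J\Phi(f)+\sum_k\delta_k\big(\zeta_k(f)-\chi_k(f)\big)\sigma_{2k+1}^{-1/2}\psi_{2k+1},\\
\Gamma(f)&=\min_{f'\in\Omega}\big\{\norm{f-f'}_{\HH_{-p}}+\norm{A_0(f)-A_0(f')}_\nu\big\},\\
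A(f)&=A_0(f)+\Gamma(f)\psi_1 .
\end{align*}

The map $\Phi$ soft-thresholds the coordinates along the $\phi_k$ and leaves the others unchanged. It is thus $1$-Lipschitz in each coordinate. The $k$th term of the series in $A_0$ has Lipschitz constant at most $Ck^{1/(2b)}v_k^{-a}$, which is summable. Hence $A_0$ is Lipschitz. Both series converge uniformly, and each term depends continuously on finitely many coordinates. Hence $A_0$ is weak-to-weak sequentially continuous.

The minimum in $\Gamma$ exists because $\Omega$ is compact in $\HH$. We have
\[
|\Gamma(f)-\Gamma(f')|\le\norm{f-f'}_{\HH_{-p}}+\norm{A_0(f)-A_0(f')}_\nu .
\]
Since $L^{-p}$ and the embedding of $\HH'$ in $L^2(\nu)$ are compact, $A$ inherits both continuity properties of $A_0$.

\emph{Step 2: stability.} Let $\theta\ge0$ satisfy $a\le a_\theta$, and let $f,f'\in\HH^\circ$ range over a bounded subset of $\HH_\theta$. We show that
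\begin{equation}\label{eq:A0}
\norm{f-f'}_{\HH_{-p}}\lesssim u^s,\qquad u:=\norm{A_0(f)-A_0(f')}_\nu .
\end{equation}
Put $h=\Phi(f)-\Phi(f')$. Then $\norm h_{\HH_\theta}\lesssim1$. Orthogonality of the $\psi_j$ and \eqref{eq:J} give $\norm h_{\HH_{-a_\theta}}\lesssim\norm h_{\HH_{-a}}\lesssim u$. As $-p=-sa_\theta+(1-s)\theta$, interpolation gives $\norm h_{\HH_{-p}}\lesssim u^s$.

Next, $\Pi_kh=\Pi_k(f-f')$, so that
\[
\sum_k\delta_k^2|\chi_k(f)-\chi_k(f')|^2\lesssim\sum_kv_k^{-2a}\norm{\Pi_kh}_\HH^2\lesssim u^2 .
\]
The same sum with $\zeta_k-\chi_k$ in place of $\chi_k$ is at most $u^2$, again by orthogonality. The numbers $u_k=\delta_k|\zeta_k(f)-\zeta_k(f')|$ therefore satisfy $\sum_ku_k^2\lesssim u^2$ and $u_k\le2\delta_k$. If $u=0$, this gives $f=f'$. Otherwise we use $t_k^{-(p+r)}=\delta_k^s$ and the geometric decay of $\delta_k$ to obtain
\[
\norm{f-f'-h}_{\HH_{-p}}^2\lesssim\sum_k\delta_k^{2s-2}u_k^2
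\le u^{2s-2}\sum_{\delta_k>u}u_k^2+4\sum_{\delta_k\le u}\delta_k^{2s}\lesssim u^{2s}.
\]
This proves \eqref{eq:A0}.

For all $f,f'\in\HH$ we have
\[
\norm{A(f)-A(f')}_\nu^2=\norm{A_0(f)-A_0(f')}_\nu^2+\sigma_1|\Gamma(f)-\Gamma(f')|^2 .
\]
Under the hypothesis of (ii), $\HH^\circ=\HH$ and $a\le a_\theta$. So (ii) follows from \eqref{eq:A0}.

For (i), let $f\in Q$, $\fp\in\Omega$ and $u=\norm{A(f)-A(\fp)}_\nu$. Since $\Gamma(\fp)=0$, we have $\Gamma(f)\lesssim u$. A minimizer $f'\in\Omega$ in $\Gamma(f)$ thus satisfies $\norm{f-f'}_{\HH_{-p}}\lesssim u$ and $\norm{A_0(f')-A_0(\fp)}_\nu\lesssim u$. Applying \eqref{eq:A0} with $\theta=r$ to $f'$ and $\fp$, we get $\norm{f-\fp}_{\HH_{-p}}\lesssim u+u^s$. As $u$ is bounded on $Q\times\Omega$, (i) follows. No constant so far depends on the signs.

\emph{Step 3: choice of the signs.} For $w\in W_k$, let
\[
f_w=w+\omega_wc_0t_k^{-r}\phi_k .
\]
We fix $c_0$ so small that all $f_w$ lie in $\Omega$. Then $\Gamma(f_w)=0$, $\Phi(f_w)=w$ and $\zeta_k(f_w)=\chi_k(f_w)=\omega_w$. For $l\ne k$, both $\zeta_l$ and $\chi_l$ vanish at $f_w$. Hence
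\[
A(f_w)=Jw ,
\]
whatever the signs are.

Let $m_k=\lfloor c_12^k\delta_k^{-2}\rfloor$, and let $\mathsf P_w$ be the law of a sample of size $m_k$ with regression function $Jw$. By \eqref{eq:J}, the Kullback--Leibler divergence satisfies
\[
\mathrm{KL}(\mathsf P_w\|\mathsf P_0)=\frac{m_k}2\norm{Jw}_\nu^2\le Cc_12^k ,
\]
while $\log|W_k|\ge c2^k$. Fix a small $c_1$. For all large $k$, Lemma~\ref{lem:signs} provides signs such that every test for $\omega_w$ errs with probability at least $1/4$, on average over $w\in W_k$. The same then holds for tests based on fewer than $m_k$ observations. For the remaining $k$, the signs are arbitrary.

Given a large $m$, take the least $k$ with $m\le m_k$, and use the sign of $\inner{\tilde f,\phi_k}_\HH$ as a test. When it errs, $\norm{\tilde f-f_w}_\HH\ge c_0t_k^{-r}$. Since $m\asymp v_k^{2(r+a+ab)}$, we have
\[
t_k^{-r}=v_k^{-r(r+a)/(r+a_r)}\asymp m^{-\gamma_*}.
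\]
This proves (iii).
\end{proof}

The second lower bound concerns the scheme \eqref{eq:tik} itself.

\begin{theorem}\label{thm:tiklow}
Let $0<r\le2+p$. For every large $m$ there are $A$ and $\fp$ which satisfy Assumptions~\ref{a:noise}--\ref{a:spec}, and Assumption~\ref{a:over} if $r<1$, with $Q=\DD(A)$ and with constants independent of $m$, such that the following holds. With probability tending to one as $m\to\infty$,
\[
\norm{\fz-\fp}_\HH\ge cm^{-\gamma_1}\qquad\text{for all }\la>0\text{ and all }\fz\text{ as in \eqref{eq:fz}}.
\]
\end{theorem}

\begin{proof}
\emph{Step 1: construction.} Put
\[
t=m^{\gamma_1/r},\qquad v=t^{\frac{a_r+1}{a+1}}\ge t,\qquad\delta=t^{-(r+a_r)},\qquad N=\lceil v^{2ab}\rceil .
\]
Then
\begin{equation}\label{eq:scales}
m\delta^2\asymp N\to\infty,\qquad\delta v^a=t^{1-r}/v\le t^{-r}\to0 .
\end{equation}
Let $V=\operatorname{span}\{e_{2j}:N<j\le2N\}$, and let $\phi=e_j$ with $j=2\lceil t^{2ab}\rceil+1$. The corresponding eigenvalues of $L$ are of order $v$ and $t$, respectively. Let $\fp=c_0t^{-r}\phi$, where the constant $c_0$ ensures $\norm{\fp}_{\HH_r}\le1$. Let $Q$ be the closed unit ball of $\HH$ around $\fp$.

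For a constant $c_1\in(0,1]$ to be fixed later, put $\rho=c_1\delta v^a$. Let $\pi$ be the metric projection of $\HH$ onto $\{w\in V:\norm w_\HH\le\rho\}$. On $Q$ we define
\begin{align*}
\chi(f)&=\min\big\{1,(1-2c_0^{-1}t^r\inner{f,\phi}_\HH)_+\big\},\\
A(f)&=\chi(f)J\pi(f)+c_1^2\norm{f-\fp}_{\HH_{-p}}^{1/s}\,\psi_1 .
\end{align*}
Then $A(\fp)=0$. The first term of $A$ has Lipschitz constant at most $1+2c_0^{-1}t^r\rho\le1+2/c_0$. The second is Lipschitz on $Q$, uniformly in $m$, since $1/s\ge1$. By orthogonality, the second term alone gives \eqref{eq:stab}.

If $\chi(f)\ne0$, then $\norm{f-\fp}_{\HH_{-p}}\gtrsim t^{-p-r}=\delta^s$, while $\norm{J\pi(f)}_\nu\lesssim\delta$. This gives the reverse estimate in Assumption~\ref{a:over}. The spectral truncations of $\fp$ are $0$ and $\fp$. Both lie in $Q$, which gives the rest of that assumption.

\emph{Step 2: a competitor that fits the noise.} The constants in this step do not depend on $c_1$. Let $\Pi$ be the orthogonal projection of $\HH'$ onto $JV$. The $N$ eigenvalues of $\tp$ on $JV$ are of order $v^{-2a}$, so their sum $S$ is of order $Nv^{-2a}$. By \eqref{eq:scales}, $mv^{-2a}/N\to\infty$.

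Let $\xi=\Pi\sx^*\eps=\frac1m\sum_i\varepsilon_i\Pi K_{x_i}$. Then $\EE\norm\xi_{\HH'}^2=S/m\asymp\delta^2v^{-2a}$. The diagonal and off-diagonal parts of $\norm\xi_{\HH'}^2$ are uncorrelated, and so
\[
\operatorname{Var}\norm\xi_{\HH'}^2\le\frac{3\kappa^2S}{m^3}+\frac{2\norm{\Pi\tp\Pi}_{HS}^2}{m^2}=o\Big(\frac{S^2}{m^2}\Big).
\]
Moreover,
\[
\EE\norm{\Pi(\tx-\tp)\Pi}_{HS}^2\le\frac{\kappa^2S}m=o(v^{-4a}),\qquad
\EE\inner{\psi_1,\sx^*\eps}_{\HH'}^2=\frac{\sigma_1}m=o(\delta^2).
\]
By Chebyshev's inequality, with probability tending to one,
\[
\norm\xi_{\HH'}\ge c\delta v^{-a},\qquad\norm{\Pi\tx\Pi}\le Cv^{-2a},\qquad|\inner{\psi_1,\sx^*\eps}_{\HH'}|\le\delta .
\]

On this event, define $w\in V$ by $Jw=\rho\xi/\norm\xi_{\HH'}$. Then $w\in Q$, $\chi(w)=1$ and $\norm{w-\fp}_{\HH_{-p}}\lesssim\delta^s$. Thus $A(w)=Jw+\vartheta\psi_1$ with $0\le\vartheta\le Cc_1^2\delta$. Up to the additive constant $\norm\eps_m^2$, the data term of \eqref{eq:tik} is
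\[
\mathcal R(f)=\norm{\sx A(f)}_m^2-2\inner{A(f),\sx^*\eps}_{\HH'} .
\]
The bounds above yield
\begin{equation}\label{eq:w}
\mathcal R(w)\le(Cc_1^2-2cc_1)\delta^2,\qquad\norm{Lw}_\HH\le Cv\rho=Cc_1t^{1-r}.
\end{equation}

\emph{Step 3: comparison.} Let $f\in Q\cap\DD(L)$ satisfy $\norm{f-\fp}_\HH\le c_0t^{-r}/2$. Then $\inner{f,\phi}_\HH\ge c_0t^{-r}/2$. Hence $\norm{Lf}_\HH\ge ct^{1-r}$ and $\chi(f)=0$, so $A(f)$ is a multiple of $\psi_1$. Minimizing over all such multiples gives $\mathcal R(f)\ge-G^2/m$. Here $G$ is the component of $\eps$ along the Euclidean unit vector in the direction of $\sx\psi_1$, and $G=0$ if $\sx\psi_1=0$. Given the inputs, $G$ is standard normal or zero. So $G^2/(m\delta^2)\to0$ in probability.

Now fix a small $c_1$. By \eqref{eq:w}, with probability tending to one, every such $f$ satisfies
\[
\mathcal R(w)+\frac1m<\mathcal R(f),\qquad\norm{Lw}_\HH\le\norm{Lf}_\HH .
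\]
Thus no such $f$ satisfies \eqref{eq:fz}, for any $\la$. As $t^{-r}=m^{-\gamma_1}$, the theorem follows.
\end{proof}

We conclude by comparing the upper and lower bounds.

Under Assumptions~\ref{a:noise}--\ref{a:spec} with $p>0$ and $b<1$, the minimax exponent, in the worst case over admissible operators, is $\gamma_*$. Suppose instead that nothing is known about the spectrum of $L$, but \eqref{eq:pair} holds on a ball of $\HH_\theta$ with $0\le\theta\le r$. Then Proposition~\ref{prop:pair} and Theorem~\ref{thm:minimax}(ii) show that the minimax exponent is $\gamma_*$ with $a=a_\theta$.

Under the hypotheses of Corollary~\ref{cor:tik}, the exact worst-case exponent of the scheme \eqref{eq:tik} is $\gamma_1$. For $1\le r\le2+p$, this scheme is therefore minimax optimal if and only if $r=1$ or $d\ge2ba_r$. The second case includes the setting of \cite{Ab}, where
\[
\gamma_1=\gamma_*=\frac{sr}{2(p+r)+2b(p+r-sr)} .
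\]
For $r<1$, Corollary~\ref{cor:tik} uses Assumption~\ref{a:over}, which Theorem~\ref{thm:minimax} does not impose. This is why $\gamma_1$ may then exceed $\gamma_*$. Under Assumption~\ref{a:over} we claim sharpness only for the scheme \eqref{eq:tik}.

Finally, let $s=1$ and $d<2bp$, so that $a<a_r=p$. Suppose that $A$ is bounded and linear with $\norm f_{\HH_{-p}}\le\alpha\norm{Af}_\nu$, and that $\nu$ is known. For each unit eigenvector $e$ of $L$ with eigenvalue below $t$, the Riesz theorem gives $u_e\in L^2(\nu)$ with
\[
\inner{f,e}_\HH=\inner{Af,u_e}_{L^2(\nu)},\qquad\norm{u_e}_\nu\le\alpha t^p .
\]
The averages $\frac1m\sum_iy_iu_e(x_i)$ estimate these coefficients of $\fp$ without bias and with variance $O(t^{2p}/m)$. The resulting series estimator has mean squared error $O(t^{2p+d}/m+t^{-2r})$. It attains the exponent
\[
\frac r{2(r+p)+d}>\frac r{2(r+p)+d\,\frac{p+r}{a+r}}=\gamma_* .
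\]
So in this range no such linear operator could give the lower bound of Theorem~\ref{thm:minimax}. The operators constructed above are not differentiable, and particular operators may admit faster rates.

\appendix
\section{Probabilistic bounds}
We use the following known estimate; see \cite[Proposition~A.1]{Ab} and \cite{RBM}, which follow \cite{CD}. Let Assumptions~\ref{a:noise} and~\ref{a:kernel} hold, and let $\mu>0$ and $0<\eta<1$. With probability at least $1-\eta/2$,
\begin{multline}\label{eq:known}
\norm{(\tp+\mu I)^{-1/2}\sx^*\eps}_{\HH'}+\norm{(\tp+\mu I)^{-1/2}(\tp-\tx)}_{HS}\\
\le C\Big(\frac1{m\sqrt\mu}+\sqrt{\frac{\NN(\mu)}m}\Big)\log\frac4\eta ,
\end{multline}
where $C$ depends only on $\kappa$, $M$ and $\Sigma$.

\begin{proposition}\label{prop:Z}
Let Assumptions~\ref{a:noise} and~\ref{a:kernel} hold, and let $\mathcal G=\{g\in\HH':\norm g_{\HH'}\le\ell_AD\}$. The following bounds hold with $C$ depending only on $\ell_AD$, $\kappa$, $M$ and $\Sigma$.
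\begin{enumerate}[(a)]
\item Let $\mu>0$ and $0<\eta<1$. With probability at least $1-\eta/2$, for all $g,g'\in\mathcal G$,
\[
|Z(g)-Z(g')|\le C\sqrt{\frac{1+\NN(\mu)}m}\Big(\norm{g-g'}_\nu+\sqrt\mu\norm{g-g'}_{\HH'}+\frac1{\sqrt m}\Big)\log\frac4\eta .
\]
\item Let $g\in\mathcal G$ and $u>0$. With probability at least $1-2e^{-u}$,
\[
|Z(g)|\le C\Big(\norm g_\nu\sqrt{\frac um}+\frac um\Big).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
(a) We have
\[
Z(g)-Z(g')=\inner{g-g',(\tp-\tx)(g+g')+2\sx^*\eps}_{\HH'} .
\]
Put $\mu'=\mu+1/m$. Apply $(\tp+\mu'I)^{1/2}$ to the first argument and its inverse to the second. The first then has norm at most
\[
\norm{g-g'}_\nu+\sqrt\mu\norm{g-g'}_{\HH'}+\frac{2\ell_AD}{\sqrt m}.
\]
The second is bounded through \eqref{eq:known} at $\mu'$, where $1/(m\sqrt{\mu'})\le m^{-1/2}$ and $\NN(\mu')\le\NN(\mu)$.

(b) The variable $Z(g)$ is the centred average of $m$ independent copies of $\xi=2\inner{g(x),\varepsilon}_Y-\norm{g(x)}_Y^2$. Assumption~\ref{a:noise} gives $\EE[\norm\varepsilon_Y^k\mid x]\le\frac12k!\,\Sigma^2M^{k-2}$ for $k\ge2$. Also $\norm{g(x)}_Y\le\kappa\ell_AD$. Hence $\EE|\xi|^k\le k!\,C^k\norm g_\nu^2$ for $k\ge2$. The claim is Bernstein's inequality \cite[Theorem~2.10]{BLM}, applied to $\xi$ and $-\xi$.
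\end{proof}

The last lemma combines Le Cam's method of two mixtures with the random coding and truncation argument of channel resolvability~\cite{HV}.

\begin{lemma}\label{lem:signs}
Let $W$ be a finite set with $|W|\ge2$. Let $\mathsf P_0$ and $\mathsf P_w$, $w\in W$, be probability measures with $\mathrm{KL}(\mathsf P_w\|\mathsf P_0)\le\mathcal K$. There are signs $(\omega_w)_{w\in W}$ such that every test $\tilde\omega$ with values in $\{-1,1\}$ satisfies
\[
\frac1{|W|}\sum_{w\in W}\mathsf P_w\{\tilde\omega\ne\omega_w\}\ge\frac12\Big(1-|W|^{-1/4}-\frac{2(\mathcal K+1)}{\log|W|}\Big).
\]
\end{lemma}

\begin{proof}
Let $p_w=d\mathsf P_w/d\mathsf P_0$. For any signs and any test, the left-hand side is at least $\frac12(1-I)$, where
\[
I=\int\Big|\frac1{|W|}\sum_w\omega_wp_w\Big|\,d\mathsf P_0 .
\]
Choose the signs independently and uniformly, and split each $p_w$ at the level $T=|W|^{1/2}$. By Jensen's inequality, the parts $p_w\mathbf 1\{p_w\le T\}$ contribute to $\EE I$ at most
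\[
\Big(\frac1{|W|^2}\sum_w\int Tp_w\,d\mathsf P_0\Big)^{1/2}=|W|^{-1/4}.
\]
The remaining parts contribute at most $\max_w\mathsf P_w\{p_w>T\}$. Since $x\log x\ge-1/e$, we have $\int(\log p_w)_+\,d\mathsf P_w\le\mathcal K+1$. Markov's inequality gives $\mathsf P_w\{p_w>T\}\le(\mathcal K+1)/\log T$. Some choice of signs has $I\le\EE I$, which proves the lemma.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Ab} Abhishake, \emph{Statistical inverse problems in Hilbert scales}, arXiv:2208.13289, 2022.
\bibitem{AHM} Abhishake, T.~Helin and N.~M\"ucke, \emph{Statistical inverse learning problems with random observations}, arXiv:2312.15341.
\bibitem{AMH} Abhishake, N.~M\"ucke and T.~Helin, \emph{Gradient-based non-linear inverse learning}, arXiv:2412.16794, 2024.
\bibitem{BM} G.~Blanchard and N.~M\"ucke, \emph{Optimal rates for regularization of statistical inverse learning problems}, Found. Comput. Math. 18 (2018), 971--1013.
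\bibitem{BLM} S.~Boucheron, G.~Lugosi and P.~Massart, \emph{Concentration Inequalities}, Oxford University Press, 2013.
\bibitem{CD} A.~Caponnetto and E.~De Vito, \emph{Optimal rates for the regularized least-squares algorithm}, Found. Comput. Math. 7 (2007), 331--368.
\bibitem{CY} J.~Cheng and M.~Yamamoto, \emph{One new strategy for a priori choice of regularizing parameters in Tikhonov's regularization}, Inverse Problems 16 (2000), L31--L38.
\bibitem{DHM} R.~DeVore, R.~Howard and C.~Micchelli, \emph{Optimal nonlinear approximation}, Manuscripta Math. 63 (1989), 469--478.
\bibitem{EH} H.~Egger and B.~Hofmann, \emph{Tikhonov regularization in Hilbert scales under conditional stability assumptions}, Inverse Problems 34 (2018), 115015.
\bibitem{vdG} S.~van de Geer, \emph{Empirical Processes in M-Estimation}, Cambridge University Press, 2000.
\bibitem{HV} T.~S.~Han and S.~Verd\'u, \emph{Approximation theory of output statistics}, IEEE Trans. Inform. Theory 39 (1993), 752--772.
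\bibitem{KRS} H.~Koch, A.~R\"uland and M.~Salo, \emph{On instability mechanisms for inverse problems}, arXiv:2012.01855, 2020.
\bibitem{NGW} R.~Nickl, S.~van de Geer and S.~Wang, \emph{Convergence rates for penalized least squares estimators in PDE constrained regression problems}, SIAM/ASA J. Uncertain. Quantif. 8 (2020), 374--413.
\bibitem{Ra} A.~Rastogi, \emph{Tikhonov regularization with oversmoothing penalty for nonlinear statistical inverse problems}, arXiv:2002.01303, 2020.
\bibitem{RBM} A.~Rastogi, G.~Blanchard and P.~Math\'e, \emph{Convergence analysis of Tikhonov regularization for non-linear statistical inverse problems}, Electron. J. Stat. 14 (2020), 2798--2841.
\bibitem{RBHR} A.~Rastogi, T.~A.~Bubba, T.~Helin and L.~Ratti, \emph{Statistical inverse learning and $\ell^1$-regularization}, arXiv:2607.07468, 2026.
\bibitem{RM} A.~Rastogi and P.~Math\'e, \emph{Inverse learning in Hilbert scales}, Mach. Learn. 112 (2023), 2469--2499.
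\bibitem{Si} M.~Siebel, \emph{Convergence rates for the maximum a posteriori estimator in PDE-regression models with random design}, arXiv:2409.03417, 2024.
\bibitem{WH} F.~Werner and B.~Hofmann, \emph{Convergence analysis of (statistical) inverse problems under conditional stability estimates}, Inverse Problems 36 (2020), 015004.
\end{thebibliography}
\end{document}
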